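# Limits of Approximation Stability for Cut and Constraint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance is $(c,\epsilon)$-*approximation-stable* if every solution within a factor $c$ of optimal is $\epsilon$-close to a hidden target. Balcan, Blum and Gupta showed that for $k$-median and $k$-means, this promise can reveal the target even when $c$-approximation is NP-hard. They asked whether other objectives, notably max-cut and sparsest cut, behave in the same way.

We prove that stable instances can conceal their target completely. Unless NP has randomized quasi-polynomial algorithms, the least $c$ at which stability with any $\epsilon<1/2$ permits better-than-chance recovery is exactly $2$ for Max-3LIN, exactly $8/7$ for Max-3SAT, and at least $17/16$ for max-cut. Unless SAT has randomized $2^{n^\theta}$-time algorithms for all $\theta>0$, better-than-chance recovery is also impossible for minimum bisection and for sparsest cut (normalized by the smaller side). This holds for every fixed $\epsilon$, with $c=1+\epsilon/\mathrm{polylog}(1/\epsilon)$. These bounds apply even to algorithms that output polynomially many candidates. Uniform sparsest cut with $\epsilon$ much smaller than $c-1$ remains open.

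*Key Words and Phrases:* Approximation Stability, Max-Cut, Sparsest Cut, Probabilistically Checkable Proofs.

## 1. INTRODUCTION

**Overview.** An objective function often stands in for something that cannot be measured, such as agreement with a correct classification. Balcan, Blum and Gupta [2013] made the underlying assumption explicit: every $c$-approximate solution should be $\epsilon$-close to the target. For $k$-median and $k$-means they then obtained error $O(\epsilon+\epsilon/(c-1))$ in polynomial time, for every $c>1$. For those objectives, accuracy is available at factors where approximation is not.

Their paper ends by asking how far this phenomenon reaches. It singles out max-cut at factors better than that of Goemans and Williamson [1995], and sparsest cut at constant factors (see also Balcan [2009]). It also asks whether it helps to have $(1+\alpha,\alpha)$-stability for all $\alpha$ at once.

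Ordinary inapproximability does not answer these questions. A hardness reduction must produce one good solution from a satisfying assignment, but it may create many unrelated good solutions along the way. A lower bound under stability must control all of them. This paper builds a reduction that does so, all the way down to the value of a random solution.

**Problem setup and results.** We ask only that an algorithm beat chance, by finding a solution with error at most $1/2-\gamma$ for some constant $\gamma>0$. The *recovery threshold* of a problem is the infimum of the factors $c$ for which, for every $\epsilon<1/2$, this can be done in polynomial time on $(c,\epsilon)$-stable instances. Any approximation ratio achievable in polynomial time is an upper bound on this threshold.

Our first result assumes that NP has no randomized quasi-polynomial algorithms. It gives the following picture for weighted instances.

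| Problem | Recovery is hard whenever | Recovery threshold |
|---|---|---|
| Max-3LIN | $1-1/c<\epsilon<1/2$ | exactly $2$ |
| Max-3SAT | $4(1-1/c)<\epsilon<1/2$ | exactly $8/7$ |
| Max-cut | $8.5(1-1/c)<\epsilon<1/2$ | between $17/16$ and $1.139$ |

In the first two rows the threshold is the ratio of a random assignment, so stability does not move it at all. The middle column also has the best possible order. Flipping a random $2\epsilon$ fraction of an optimal solution loses an $O(\epsilon)$ fraction of its value, so large stable instances exist only if $1-1/c=O(\epsilon)$. For any fixed $\alpha_0>0$, our Max-3LIN instances can be made $(1+\alpha,\alpha)$-stable for all $\alpha\in[\alpha_0,1/2]$ simultaneously.

Our second result concerns sparsest cut, normalized by the smaller side, and minimum bisection. It assumes that SAT has no randomized $2^{n^\theta}$-time algorithm for some $\theta>0$. For every fixed $\epsilon$ there is a constant $c=1+\epsilon/\mathrm{polylog}(1/\epsilon)$ such that no polynomial-time algorithm beats chance on $(c,\epsilon)$-stable graphs. The two sides of the target have nearly equal size.

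Finally, an elementary reduction handles *all* constants $c$ and $\epsilon$ for minimum bisection and for sparsest cut with arbitrary demands. For these two problems, a single output with error $1/5$ would distinguish optimum values that differ by a factor $3c^2$.

These results fall short of a full answer. We do not decide whether uniform sparsest cut admits error $O(\epsilon/(c-1))$, which includes the case of a large constant $c$. Nor do we close the gap for max-cut.

### 1.1 Related Work

**Lower bounds under stability.** Balcan et al. [2013] showed by padding that approximating the *objective* stays hard on stable clustering instances, and Balcan, Haghtalab and White [2015] give related results. The target of a padded instance is easy to approximate. Makarychev, Makarychev and Vijayaraghavan [2014] prove upper and lower bounds for max-cut under stability to perturbations, which is a different promise.

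**Proofs with few near-solutions.** Strong PCPs reject a proof with probability proportional to its distance from a correct one [Dinur et al. 2019; Paradise 2020]. They yield hard stable instances of 3SAT, a notion used by Friggstad et al. [2019]. The constant of proportionality is unspecified, so these results do not reach the approximation threshold. Uniqueness promises for lattices and codes are studied by Hecht and Safra [2025], who also use algebraic PCPs for unambiguous formulas, and by Kudria and Luo [2026]. Lemma 3.1 is a hardness statement of this kind, which we include for its explicit parameters.

**Inapproximability.** The constants $2$, $8/7$ and $17/16$ are those of Håstad [2001], the last using the gadgets of Trevisan et al. [2000]. Khot [2006] constructed quasi-random PCPs, which rule out approximation schemes for bisection and, by Ambühl et al. [2011], for sparsest cut. Lemma 5.1 is a quasi-random PCP that also describes every assignment in the satisfiable case.

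Recent preprints give NP-hardness of max-cut at the Goemans–Williamson ratio [OpenAI 2026a], and of sparsest cut and bisection within every constant [OpenAI 2026b; Bonnet 2026]. Their theorems make no claim of stability. We use the last two only in the remark after Theorem 6.1.

**Borrowed techniques.** Lemma 3.1 uses the low-degree long code [Barak et al. 2012; Dinur and Guruswami 2013]. Section 3 also uses sum-check [Lund et al. 1992] and aggregation of queries along curves [Arora et al. 1998]. The test in Section 4 is Håstad's, with Hadamard codes as in Khot [2001]. The graph in Section 5 follows the incidence graphs of Feige [2002] and Khot [2006].

## 2. DEFINITIONS, PRELIMINARIES & FORMAL STATEMENT OF MAIN RESULTS

### 2.1 The Objective Functions

Boolean variables take values $\pm1$, and constraints and edges have nonnegative weights. *Max-3LIN* maximizes the weight of satisfied equations $x_1x_2x_3=b$. *Max-3SAT* does the same for clauses. Each constraint has three distinct variables.

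*Max-cut* maximizes the weight $w(S,\bar S)$ of a cut, and *minimum bisection* minimizes it subject to $|S|=|\bar S|$. *Sparsest cut* minimizes
$$h(S)=\frac{w(S,\bar S)}{\min(|S|,|\bar S|)}.$$
*Sparsest cut with demands* instead divides $w(S,\bar S)$ by the total demand of the separated pairs.

### 2.2 Approximation-Stability and Recovery

The distance between two assignments is the fraction of variables on which they differ. The distance between two cuts is the fraction of vertices on which they differ, under the better of the two ways to match their sides.

DEFINITION 1. *An instance is $(c,\epsilon)$-stable with respect to a target if every solution within a factor $c$ of optimal has distance less than $\epsilon$ from the target.*

DEFINITION 2. *A randomized algorithm* weakly recovers *a family of instances if there is a constant $\gamma>0$ such that, on each instance, with probability at least $2/3$ it outputs a list containing a solution within distance $1/2-\gamma$ of the target.*

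As in Balcan et al. [2013], the distance counts all variables equally. Our instances are far from regular: their auxiliary variables are few in number and have high degree.

### 2.3 Assumptions and Tools

We use two standard assumptions, of which the second is the stronger.

- **(Q)** SAT has no randomized algorithm running in time $2^{\mathrm{polylog}\,n}$.
- **(S)** For some $\theta>0$, SAT has no randomized algorithm running in time $2^{n^\theta}$.

Let UNIQUEQUAD be the problem of solving a system of quadratic equations over $\mathbb F_2$ in $\nu$ variables, given that it has exactly one solution. Circuits reduce to such systems parsimoniously, so isolation gives the following.

FACT 2.1 [Valiant and Vazirani 1986]. *Under* (Q), *no algorithm solves* UNIQUEQUAD *with probability $1/2$ in time $2^{\mathrm{polylog}\,\nu}$. Under* (S), *there is $\theta_0>0$ such that none does so in time $2^{O(\nu^{\theta_0})}$.*

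Throughout, the degree of a polynomial means its total degree.

FACT 2.2 [Bhattacharyya et al. 2010]. *There is an absolute constant $\epsilon_1>0$ with the following property. Suppose $f:\mathbb F_2^\nu\to\mathbb F_2$ has relative distance $\delta$ from the polynomials of degree at most $j<\nu$. Then $f$ sums to $1$ on a random affine subspace of dimension $j+1$ with probability at least $\min(2^j\delta,\epsilon_1)$.*

A *plane table* assigns to each affine plane in $\mathbb F_q^M$ a polynomial of degree at most $d$ on that plane.

FACT 2.3. *There is an absolute constant $C$ such that the following hold for all $f:\mathbb F_q^M\to\mathbb F_q$ and $\delta\in(0,1)$, provided $M\ge3$ and $q\ge(CMd/\delta)^C$.*

(a) [Raz and Safra 1997; Moshkovitz and Raz 2008] *Suppose some plane table agrees with $f$ with probability at least $\delta$, at a random point of a random plane. Then some polynomial of degree at most $d$ agrees with $f$ on at least a $\delta/2$ fraction of points.*

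(b) [Sudan et al. 2001] *In randomized time $q^{O(M)}$ one can compute a list that, with high probability, includes every polynomial of degree at most $d$ agreeing with $f$ on at least a $\delta$ fraction of points.*

FACT 2.4 [Trevisan et al. 2000]. *For each $b=\pm1$ there is a weighted graph on vertices $x_1,x_2,x_3$, a reference vertex fixed to $+1$, and auxiliary vertices, with the following property. The largest cut, over all settings of the auxiliary vertices, has weight $\kappa_b$ if $x_1x_2x_3=b$ and weight at most $\kappa_b-1$ otherwise. The two values $\kappa_b$ are $8$ and $9$.*

### 2.4 Intuition and Challenges

A natural first attempt is to isolate a satisfying assignment and then run Håstad's reduction. Parallel repetition defeats this attempt. A prover may alter its answer in one coordinate and still be accepted with constant probability. The encoding of the altered answer is uncorrelated with the intended one, so good solutions appear far from the target.

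We therefore need a proof system in which *each individual answer* other than the intended one is almost always rejected. Low-degree polynomials supply the required distance, provided that every auxiliary polynomial in the proof is uniquely determined. Section 3 arranges this.

Sparsest cut raises a second difficulty. A cut may ignore the answers and simply separate the questions. To exclude such cuts, we make the positions read by a test behave like independent samples.

### 2.5 Main Results and Organization

Section 3 builds the proof system, and Sections 4 and 5 apply it. Section 6 is independent of these. Each theorem below carries the number it has in its own section.

THEOREM 4.2 (Maximization). *Assume* (Q). *Let $\kappa$ be $1$ for Max-3LIN, $4$ for Max-3SAT and $17/2$ for max-cut. For constants $c>1$ and $\kappa(1-1/c)<\epsilon<1/2$, no polynomial-time algorithm weakly recovers the $(c,\epsilon)$-stable instances.*

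THEOREM 5.3 (Sparsest Cut and Bisection). *Assume* (S). *For every $\epsilon\in(0,1/2)$ there is $\alpha=\Omega(\epsilon/\log^{16}(1/\epsilon))$ such that no polynomial-time algorithm weakly recovers the $(1+\alpha,\epsilon)$-stable instances of sparsest cut, or those of minimum bisection. The implied constant depends only on $\theta$.*

THEOREM 6.1 (Arbitrary Factors). *Fix rational $c>1$ and $\epsilon>0$, and consider minimum bisection or sparsest cut with demands. Suppose a polynomial-time algorithm outputs one cut within distance $1/5$ of the target on every $(c,\epsilon)$-stable instance. Then, given any instance and any $a>0$, one can distinguish $\mathrm{OPT}\le a$ from $\mathrm{OPT}>3c^2a$ in polynomial time.*

## 3. ISOLATING THE TARGET

Fix a UNIQUEQUAD instance $Q_1=Q_2=\cdots=0$ with solution $w^*\in\mathbb F_2^\nu$. Let $D$ be a sufficiently large constant, and assume that $\nu$ is large compared with all constants. Let $m\ge2$ and $\Delta\ge1$ be integers, chosen later, such that $m^\Delta\ge\nu^{2D}$. Put
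$$N=m^\Delta,\qquad \zeta=2^{-D/2}.$$

We work over the field $\mathbb F$ of size $q=2^{(m\Delta D)^{C_0}}$. Several error terms below have the form $2^{(m\Delta D)^{O(1)}}/q$, with an absolute exponent that does not depend on $C_0$. We fix the absolute constant $C_0$ so that each of these terms is at most $\zeta/2$, and so that Fact 2.3 applies wherever we use it. All constructions in Sections 3–5 then take time
$$2^{(m\Delta D)^{C_1}}\tag{1}$$
for an absolute constant $C_1$.

### 3.1 A Linear System with One Sparse Solution

LEMMA 3.1. *There is an absolute constant $\gamma_0>0$ such that one can compute, in randomized time $\mathrm{poly}(N)$, an $N\times N$ system $Hy=y_0$ over $\mathbb F_2$ with the following properties, with probability $0.99$.*

(a) *It has a binary solution $y^*$ with at most $2^{1-D}N$ nonzero entries, from which $w^*$ can be computed in time $\mathrm{poly}(N)$.*

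(b) *Every other solution in $\mathbb F^N$ has at least $\gamma_0N$ nonzero entries.*

PROOF. Let $\mathcal P_j$ be the space of functions $\mathbb F_2^\nu\to\mathbb F_2$ of degree at most $j$. Its dual code is $\mathcal P_{\nu-j-1}$, which has minimum weight $2^{j+1}$. Let $\mathcal B$ be the affine space of linear functionals $\beta$ on $\mathcal P_D$ such that $\beta(1)=1$ and $\beta(Q_ig)=0$ for all $i$ and all $g\in\mathcal P_{D-2}$. Evaluation at $w^*$ is an element $\beta^*$ of $\mathcal B$.

Take any other $\beta\in\mathcal B$. Let $E\subseteq\mathbb F_2^\nu$ be any set with $(\beta-\beta^*)(g)=\sum_{w\in E}g(w)$ for all $g\in\mathcal P_D$. The set $E$ is nonempty and has even size, so it contains a point $w\ne w^*$. Some $i$ has $Q_i(w)=1$. The set $E\cap\{Q_i=1\}$ is then nonempty and orthogonal to $\mathcal P_{D-2}$, so $|E|\ge2^{D-1}$.

The indicators of these sets $E$ form a coset of $\mathcal P_{\nu-D-1}$. Each therefore has relative distance at least $2^{D-1-\nu}$ from that code. By Fact 2.2, a random affine subspace $U$ of codimension $D$ satisfies
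$$\Pr[\beta(1_U)\ne\beta^*(1_U)]\ge\min(1/4,\epsilon_1)=:4\gamma_0 .$$
On the other hand, $\Pr[\beta^*(1_U)=1]=2^{-D}$.

Sample $U_1,\dots,U_N$ independently. Let $Hy=y_0$ describe the image of $\mathcal B$ under $\beta\mapsto(\beta(1_{U_j}))_j$, and let $y^*$ be the image of $\beta^*$. We have $|\mathcal B|\le2^{(\nu+1)^D}$ and $N\ge\nu^{2D}$. By Hoeffding's inequality and a union bound, with probability $0.99$ the vector $y^*$ has weight at most $2^{1-D}N$, and the image of every other $\beta$ differs from $y^*$ in at least $2\gamma_0N$ places. In particular the map is injective, so $y^*$ determines $\beta^*$ and $w^*$ by linear algebra.

If $y\in\mathbb F^N$ is another solution, expand $y-y^*$ in a basis of $\mathbb F$ over $\mathbb F_2$. Some component is a nonzero binary vector in $\ker H$. Hence $y$ has at least $(2\gamma_0-2^{1-D})N\ge\gamma_0N$ nonzero entries. □

From now on we assume that (a) and (b) hold.

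### 3.2 A Test with One Good Polynomial

Identify $\mathbb F^N$ with $(\mathbb F^m)^{\otimes\Delta}$. A vector $y$ then defines the multilinear form $y(a_1,\dots,a_\Delta)=\langle y,a_1\otimes\cdots\otimes a_\Delta\rangle$.

Put $M=3m\Delta$. Write a point of $\mathbb F^M$ as $p=(\rho,a,a')$, where each of $\rho,a,a'$ consists of $\Delta$ vectors in $\mathbb F^m$. Let $H_\rho=H^{\mathsf T}(\rho_1\otimes\cdots\otimes\rho_\Delta)$. Then $Hy=y_0$ if and only if $\langle H_\rho,y\rangle=y_0(\rho)$ for all $\rho$.

A *proof* is a polynomial map $\Pi:\mathbb F^M\to\mathbb F^s$, where $s=1+\Delta m+\Delta m^2$. Its components are a scalar $X$, vectors $X_1,\dots,X_\Delta\in\mathbb F^m$, and $m\times m$ matrices $Y_1,\dots,Y_\Delta$. Consider the following conditions.

(i) $X_i$ depends only on $(a'_j)_{j\ne i}$, and $Y_i$ depends only on $\rho$ and $(a_j,a'_j)_{j<i}$.

(ii) $X=\langle X_i,a'_i\rangle$ for every $i$.

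(iii) $a_\Delta^{\mathsf T}Y_\Delta a'_\Delta=H_\rho(a)\,X$, and $a_i^{\mathsf T}Y_ia'_i=\operatorname{tr}Y_{i+1}$ for $i<\Delta$.

(iv) $\operatorname{tr}Y_1=y_0(\rho)$.

LEMMA 3.2. *For each solution $y\in\mathbb F^N$ of $Hy=y_0$, exactly one proof satisfies* (i)–(iv) *and has $X=y(a')$. Its degree is at most $3\Delta$. No other proof satisfies* (i)–(iv).

PROOF. By (i) and (ii), $X$ depends only on $a'$ and is linear in each $a'_i$. So $X=y(a')$ for a unique $y$, and $X_i$ must be its vector of coefficients in $a'_i$.

Let $e_1,\dots,e_m$ be the standard basis, and define
$$S_i=\sum_{j_{i+1},\dots,j_\Delta}H_\rho(a_1,\dots,a_i,e_{j_{i+1}},\dots,e_{j_\Delta})\;y(a'_1,\dots,a'_i,e_{j_{i+1}},\dots,e_{j_\Delta}).$$
Then $S_\Delta=H_\rho(a)X$ and $S_0=\langle H_\rho,y\rangle$. For $i\ge1$, the polynomial $S_i$ is a bilinear form in $(a_i,a'_i)$. Its matrix depends only on $\rho$ and the earlier blocks, has degree at most $3\Delta$, and has trace $S_{i-1}$.

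Given (i), downward induction shows that (iii) holds exactly when each $Y_i$ is the matrix of $S_i$. Condition (iv) then says that $Hy=y_0$. □

Let $\Pi^*$ be the proof belonging to $y^*$. Put
$$T=\lceil D/\gamma_0\rceil,\qquad k=1+2\Delta+T,\qquad d=3\Delta k.$$

The test reads a proof at $k$ points. It picks a uniform $p$ and checks (ii)–(iv) there. It checks (i) by comparing each $X_i$ and $Y_i$ at $p$ with its value at the point obtained by zeroing the forbidden coordinates. Finally, it checks that $X=0$ at $T$ independent points of the form $(0,0,(e_{j_1},\dots,e_{j_\Delta}))$, with uniform indices. We write $R$ for the randomness of the test. For fixed $R$, all checks are affine equations in the values read.

LEMMA 3.3. *The test accepts $\Pi^*$ with probability at least $1-\zeta$. It accepts any other proof of degree at most $d$ with probability at most $\zeta$.*

PROOF. The proof $\Pi^*$ can fail only the last $T$ checks, and it does so with probability at most $T2^{1-D}\le\zeta$. A proof violating one of (i)–(iv) passes with probability at most $(d+2\Delta)/q$, by the Schwartz–Zippel lemma. Any remaining proof belongs to a solution $y\ne y^*$, and passes with probability at most $(1-\gamma_0)^T\le\zeta$. □

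### 3.3 Windows and the Isolation Theorem

Fix distinct $\iota_1,\dots,\iota_k\in\mathbb F$. Let $\Gamma_R$ be the curve of degree less than $k$ that takes $\iota_j$ to the $j$th point read by the test.

DEFINITION 3 (WINDOW). *A window $W$ consists of $R$ and three vectors $u_1,u_2,u_3\in\mathbb F^M$. It defines the map*
$$W(\omega)=\Gamma_R(\omega_0)+\omega_1u_1+\omega_2u_2+\omega_3u_3,\qquad\omega\in\mathbb F^4 .$$
*Its label set $\Lambda_W$ consists of the polynomial maps $g:\mathbb F^4\to\mathbb F^s$ of degree at most $d$ whose values $g(\iota_j,0,0,0)$ pass the test $R$.*

Let $g^*_W=\Pi^*\circ W$. This map has degree at most $d$, so it lies in $\Lambda_W$ for all but a $\zeta$ fraction of windows. The set $\Lambda_W$ is an affine space that depends only on $R$. It is always nonempty: take the values of $\Pi^*$, set $X=0$ in the last $T$ of them, and interpolate.

Below, $W$ is uniformly random and $\omega$ is uniform in $\Omega=\{\omega:\omega_3\ne0\}$. The point $W(\omega)$ is then uniform and independent of $R$. We call $(\omega_1,\omega_2,\omega_3)$ the *tail* of $\omega$.

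THEOREM 3.4 (ISOLATION). *For each window $W$ let $\pi_W$ be nonnegative weights on $\Lambda_W$, and for each point $p$ let $\pi_p$ be nonnegative weights on $\mathbb F^s$. Suppose that each $\pi_W$ and each $\pi_p$ has total at most $1$. Then*
$$\mathbb E_{W,\omega}\sum_{g\in\Lambda_W\setminus\{g^*_W\}}\pi_W(g)\,\pi_{W(\omega)}(g(\omega))\le4\zeta .$$

PROOF. By averaging, it suffices to consider one label $g_W$ per window and one value $f(p)$ per point. Writing $p=W(\omega)$, we must bound the probability of the event
$$\mathcal E:\qquad g_W\ne g^*_W\quad\text{and}\quad g_W(\omega)=f(p).$$

Apply Lemma A.1, the list form of Fact 2.3(a), to each of the $s$ components of $f$ with $\delta=\zeta/(2s)$. The product of the resulting lists is a set $\mathcal L$ of at most $(16s/\zeta)^s$ proofs of degree at most $d$.

The vectors $u_1,u_2$ are linearly independent except with probability at most $2/q$. When they are, fixing $\omega_0$ and $\omega_3$ gives a uniformly random plane, and $p$ is a uniform point on it. Restricting a component of $g_W$ to this plane defines a randomized plane table. So, outside an event of probability at most $s\delta+2/q\le\zeta$, the event $\mathcal E$ implies that $g_W(\omega)=f(p)=\Pi(p)$ for some $\Pi\in\mathcal L$. There are two cases.

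Suppose first that $g_W\ne\Pi\circ W$. Both maps have degree at most $dk$. The probability that they agree at $\omega$, for some such $\Pi$, is at most $|\mathcal L|dk/(q-1)\le\zeta$.

Suppose instead that $g_W=\Pi\circ W$. Then $\Pi\ne\Pi^*$, and the test $R$ accepts $\Pi$. Since $p$ is independent of $R$, Lemma 3.3 bounds the probability of this case by
$$\zeta\sum_{\Pi\in\mathcal L}\Pr_p[f(p)=\Pi(p)].$$
Distinct members of $\mathcal L$ agree on at most a $d/q$ fraction of points. By inclusion–exclusion, the sum is at most $1+|\mathcal L|^2d/q\le2$.

The three contributions total at most $4\zeta$. □

We also need every function to have nearly its global average on a typical window.

LEMMA 3.5. *If $\phi:\mathbb F^M\to\mathbb C$ and $|\phi|\le1$, then $\mathbb E_W\left|\mathbb E_\omega\phi(W(\omega))-\mathbb E\phi\right|\le1/q$.*

PROOF. Two independent elements of $\Omega$ have linearly dependent tails with probability $q^{-2}$. Otherwise their images under $W$ are independent and uniform. So the window average has variance at most $q^{-2}$. □

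### 3.4 The Target

Let $\chi(\cdot)=(-1)^{\mathrm{Tr}(\cdot)}$, where $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ is the field trace. The *point variables* are indexed by $V=\mathbb F^M\times\mathbb F^s$, and their target values are
$$x^*(p,\lambda)=\chi(\langle\lambda,\Pi^*(p)\rangle).$$
For $f:V\to\mathbb C$ with $|f|\le1$, write $\hat f_p(z)=\mathbb E_\lambda f(p,\lambda)\chi(\langle\lambda,z\rangle)$. Then
$$\sum_z|\hat f_p(z)|^2\le1,\qquad\langle f,x^*\rangle:=\mathbb E_v f(v)x^*(v)=\mathbb E_p\hat f_p(\Pi^*(p)).\tag{2}$$

LEMMA 3.6. *Fix $\gamma>0$. Given $f:V\to[-1,1]$ with $|\langle f,x^*\rangle|\ge\gamma$, one can find $w^*$ with probability $0.99$ in time polynomial in $|V|$.*

PROOF. For each $p$, draw a value $z_p$, taking each $z$ with probability at least $\hat f_p(z)^2$. By (2), the expected fraction of points with $z_p=\Pi^*(p)$ is at least $\gamma^2$. That fraction is therefore at least $\gamma^2/2$ with probability at least $\gamma^2/2$.

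In this event, Fact 2.3(b) applied to the $X$-component of $z_p$ produces a list containing the polynomial $y^*(a')$. This polynomial gives $y^*$, and hence $w^*$. Repeat a constant number of times, checking each candidate against the quadratic system. □

## 4. THE MAX-3LIN, MAX-3SAT AND MAX-CUT PROBLEMS

We first bound the value of every assignment in terms of its correlation with the target. The three lower bounds then follow by local replacement.

### 4.1 A Three-Variable System

Fix $g^0_W\in\Lambda_W$ for each window. Introduce a variable $B(W,\varphi)$ for every linear functional $\varphi$ on the vector space $\Lambda_W-g^0_W$. Its target value is $\chi(\varphi(g^*_W-g^0_W))$ if $g^*_W\in\Lambda_W$, and $1$ otherwise. Denote the point variables by $A(p,\lambda)$.

To sample an equation, choose $W$, $\omega$, $\varphi$ and a nonzero $\lambda\in\mathbb F^s$ uniformly. Let $\psi(g)=\langle\lambda,g(\omega)\rangle$. The equation is
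$$A(W(\omega),\lambda)\,B(W,\varphi)\,B(W,\varphi+\psi)=\chi(\psi(g^0_W)).$$
The space $\Lambda_W-g^0_W$ contains the map $\omega\mapsto\omega_3z$ for every $z\in\mathbb F^s$. So $\psi$ is nonzero on this space, and the three variables are distinct.

Let $\mathrm{val}(A,B)$ be the probability that the equation holds. We allow $A$ to take values in $[-1,1]$, read as the means of random signs.

LEMMA 4.1. *The target has value at least $1-\zeta$. Every assignment, with $t=\langle A,x^*\rangle$, satisfies*
$$\mathrm{val}(A,B)\le\tfrac12+\tfrac12\max(t,0)+2\sqrt\zeta .$$

PROOF. The target satisfies the equation whenever $g^*_W\in\Lambda_W$.

For the upper bound, also allow $\lambda=0$. This changes the value by at most $1/q$. Expand $B(W,\varphi)=\sum_{g\in\Lambda_W}\hat B_W(g)\chi(\varphi(g-g^0_W))$. Averaging over $\varphi$ and then over $\lambda$ gives
$$2\,\mathrm{val}-1=\mathbb E_{W,\omega}\sum_{g\in\Lambda_W}\hat B_W(g)^2\,\hat A_{W(\omega)}(g(\omega)).$$

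The weights $\hat B_W(g)^2$ sum to $1$. By Cauchy–Schwarz and Theorem 3.4, the terms with $g\ne g^*_W$ contribute at most $2\sqrt\zeta$.

The remaining term is the average of $\phi(p)=\hat A_p(\Pi^*(p))$ over the window, multiplied by a number in $[0,1]$ that depends only on $W$. By (2) and Lemma 3.5, it contributes at most $\max(t,0)+1/q$. The claim follows. □

### 4.2 The Recovery Thresholds

THEOREM 4.2 (MAXIMIZATION). *Assume* (Q). *Let $\kappa$ be $1$ for Max-3LIN, $4$ for Max-3SAT and $17/2$ for max-cut. For constants $c>1$ and $\kappa(1-1/c)<\epsilon<1/2$, no polynomial-time algorithm weakly recovers the $(c,\epsilon)$-stable instances.*

PROOF. Take $m=2$ and $\Delta=\lceil2D\log_2\nu\rceil$, so that (1) is quasi-polynomial in $\nu$. Weight each equation by its probability, and convert it as follows.

- For Max-3LIN, keep the equation, and put $\bar\kappa=1$.
- For Max-3SAT, use the four clauses that exclude its four violating assignments, and put $\bar\kappa=4$.
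- For max-cut, use the graph of Fact 2.4, with one reference vertex shared by all equations. Let $\bar\kappa$ be the average of $\kappa_b$. Negating all variables flips every right-hand side, so we may assume that $\bar\kappa\le17/2$. We orient each cut so that the reference vertex is $+1$.

Now replace each point variable by $K$ copies, where $K$ is $\nu$ times the number of all other variables. Divide each constraint that contains a point variable equally among its copies. No constraint contains two point variables. The target gives every copy its value under $x^*$ and sets the auxiliary vertices optimally.

Given a solution, let $A(v)$ be its average over the copies of $v$, and let $t=\langle A,x^*\rangle$. Its objective value is the expectation obtained by choosing a random copy of each point variable. It is therefore at most $\bar\kappa-1+\mathrm{val}(A,B)$. The target has objective value at least $\bar\kappa-9\zeta$. So every $c$-approximation satisfies
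$$1-\mathrm{val}(A,B)\le\kappa(1-1/c)+9\zeta .$$

For large $D$ the right side is below $1/2-2\sqrt\zeta$, so Lemma 4.1 forces $t>0$. The same lemma then bounds the distance to the target by
$$\frac{1-t}2+\frac1\nu\le\kappa(1-1/c)+9\zeta+2\sqrt\zeta+\frac1\nu<\epsilon .\tag{3}$$
Thus the instance is $(c,\epsilon)$-stable.

A solution within distance $1/2-\gamma$ of the target has $|t|\ge2\gamma-2/\nu\ge\gamma$. Applying Lemma 3.6 to every member of a recovered list would solve UNIQUEQUAD in quasi-polynomial time, contrary to Fact 2.1. □

The method of conditional expectations gives a $2$-approximation for Max-3LIN and an $8/7$-approximation for Max-3SAT. On an instance stable at these factors, the resulting assignment has error below $\epsilon$. The two thresholds are therefore exact. The upper bound for max-cut is that of Goemans and Williamson [1995].

For Max-3LIN and $c=1+\alpha\le3/2$, the bound in (3) is $\alpha/(1+\alpha)$ plus an arbitrarily small error. This gives the simultaneous stability claimed in the introduction.

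## 5. THE SPARSEST CUT PROBLEM

We now dispense with the window variables and compare point variables directly. The resulting equations look like those of a random planted system to every product of bounded functions. This lets us estimate the cost of every cut.

### 5.1 A Quasi-Random System

Put $J=\binom{d+4}4$ and $r=4J+2$. Call $J$ elements of $\Omega$ *interpolating* if polynomials of degree at most $d$ on $\mathbb F^4$ are determined by their values there. Call $(\omega^1,\dots,\omega^r)\in\Omega^r$ *generic* if any $J$ of its elements are interpolating and any two have linearly independent tails.

The interpolation determinant is a nonzero polynomial of degree at most $Jd$. So a uniform tuple fails to be generic with probability at most $2^rJd/(q-1)+r^2/q^2\le\zeta$.

To sample an equation, choose a window $W$ and a uniform generic tuple. Then choose $(\lambda_1,\dots,\lambda_r)$ uniformly among the tuples for which $\sum_i\langle\lambda_i,g(\omega^i)\rangle$ has the same value for all $g\in\Lambda_W$. Let $b$ be $\chi$ of that value, and let $v_i=(W(\omega^i),\lambda_i)$. The equation is
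$$x(v_1)\cdots x(v_r)=b .$$

LEMMA 5.1. *Any two of $v_1,\dots,v_r$ are independent and uniform. For every $f:V\to\mathbb C$ with $|f|\le1$,*
$$\Big|\mathbb E\Big[b\prod_if(v_i)\Big]-\langle f,x^*\rangle^r\Big|\le7\sqrt\zeta,\qquad\Big|\mathbb E\Big[\prod_if(v_i)\Big]-(\mathbb Ef)^r\Big|\le9\sqrt\zeta .$$

PROOF. Fix $R$ and the generic tuple. Any two of the points $p_i=W(\omega^i)$ are independent and uniform, and they are independent of the $\lambda$'s. By interpolation at $J$ other indices, any values of $\lambda_i$ and $\lambda_j$ extend to an admissible tuple. Admissible tuples form a vector space, so $(\lambda_i,\lambda_j)$ is uniform. This proves the first claim.

Averaging the Fourier expansion over admissible tuples gives
$$\mathbb E_\lambda\Big[b\prod_if(v_i)\Big]=\sum_{g\in\Lambda_W}\prod_i\hat f_{p_i}(g(\omega^i)).$$

Consider the terms with $g\ne g^*_W$. For any set $I$ of $J$ indices, interpolation and (2) give $\sum_g\prod_{i\in I}|\hat f_{p_i}(g(\omega^i))|^2\le1$. Apply Cauchy–Schwarz, using this bound for $I=\{J+1,\dots,2J\}$ and bounding the factors with $2J<i<r$ by $1$. The terms under consideration have total absolute value at most $\sqrt Z$, where
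$$Z=\sum_{g\ne g^*_W}\Big(\prod_{i\le J}|\hat f_{p_i}(g(\omega^i))|^2\Big)\,|\hat f_{p_r}(g(\omega^r))|^2 .$$

Let $\pi_W(g)$ be the mean of the product in parentheses over independent $\omega^1,\dots,\omega^J\in\Omega$, counting tuples that are not interpolating as zero. Let $\pi_p(z)=|\hat f_p(z)|^2$. These weights satisfy the hypotheses of Theorem 3.4. Conditioning on a generic tuple increases the expectation by a factor of at most $1/(1-\zeta)$, so $\mathbb EZ\le4\zeta/(1-\zeta)$. Hence these terms contribute at most $3\sqrt\zeta$.

The term $g=g^*_W$ is present with probability at least $1-\zeta$. It equals $\prod_i\phi(p_i)$, where $\phi(p)=\hat f_p(\Pi^*(p))$. Replacing the generic tuple by a uniform one changes the mean of this product by at most $2\zeta$. The mean then becomes $\mathbb E_W(\mathbb E_\omega\phi(W(\omega)))^r$. By Lemma 3.5, this is within $r/q\le\zeta$ of $\langle f,x^*\rangle^r$. The total error is at most $3\sqrt\zeta+4\zeta\le7\sqrt\zeta$.

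For the last inequality, apply the previous one to $fx^*$, and note that $b=\prod_ix^*(v_i)$ with probability at least $1-\zeta$. □

In particular, an assignment at distance $\delta$ from $x^*$ satisfies a $\frac12+\frac12(1-2\delta)^r\pm4\sqrt\zeta$ fraction of these equations. Up to a small error, the objective is a function of accuracy alone.

### 5.2 The Cost of a Cut

A *literal* is a pair $\ell=(v,\sigma)\in V\times\{\pm1\}$. Its target side is $F^*(v,\sigma)=\sigma x^*(v)$. To sample a *hyperedge* $(\ell_1,\dots,\ell_r)$, sample an equation and set $\ell_i=(v_i,\sigma_i)$, where the signs are uniform subject to $\prod_i\sigma_i=b$. Any two of these literals are independent and uniform.

For a function $F$ from literals to $[-1,1]$, define
$$\Psi(F)=r-\mathbb E\Big|\sum_iF(\ell_i)\Big| .$$
Let $\Theta(\mu)=\mathbb E|\xi_1+\cdots+\xi_r|$, where the $\xi_i$ are independent signs of mean $\mu$. Let $\beta=\mathbb E\big[\xi_1\cdots\xi_r\,|\xi_1+\cdots+\xi_r|\big]$ for unbiased signs, and put $\psi_0=r-\Theta(0)$.

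For an even integer $u$, the second difference $\frac14(|u+2|-2|u|+|u-2|)$ equals $1$ if $u=0$ and vanishes otherwise. Averaging first over $\xi_1$ and $\xi_2$ therefore shows that $\Theta''(\mu)=r(r-1)\Pr[\xi_3+\cdots+\xi_r=0]$, so $\Theta$ is convex. Since $4$ divides $r-2$, the same computation gives
$$\beta=\Pr_{\mu=0}[\xi_3+\cdots+\xi_r=0]\ge1/r .$$
Also $\Theta(0)\ge2$, since $r\ge8$.

LEMMA 5.2. *Let $\tau=32r^2\sqrt\zeta$. Then $\Psi(F^*)\le\psi_0-\beta+\tau$. For every $F$, with $\mu=\mathbb EF$ and $t=\mathbb E[FF^*]$,*
$$\Psi(F)\ge(1-|\mu|)\,(\psi_0-\beta|t|-2\tau).$$

PROOF. Let $G$ be a complex function on literals with $|G|\le1$, and write $G(v,\sigma)=G_0(v)+\sigma G_1(v)$. Averaging over the signs gives
$$\mathbb E\prod_iG(\ell_i)=\mathbb E\prod_iG_0(v_i)+\mathbb E\Big[b\prod_iG_1(v_i)\Big].$$
By Lemma 5.1, this is within $16\sqrt\zeta$ of $(\mathbb EG)^r+(\mathbb E[GF^*])^r$.

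Given the hyperedge, draw independent signs with means $F(\ell_i)$, and let $P$ count the positive ones. For $|w|=1$, take $G=\frac{1+F}2w+\frac{1-F}2$. We obtain
$$\left|\mathbb Ew^P-\Big(\tfrac{1+\mu}2w+\tfrac{1-\mu}2\Big)^r-t^r\Big(\tfrac{w-1}2\Big)^r\right|\le16\sqrt\zeta .$$
The same bound holds for each of the $r+1$ coefficients of this polynomial in $w$. Summing them against $|2j-r|$ gives
$$\big|\,\mathbb E|2P-r|-\Theta(\mu)-\beta t^r\big|\le\tau .$$
By Jensen's inequality, $\mathbb E|\sum_iF(\ell_i)|\le\mathbb E|2P-r|$, with equality when $F$ is $\pm1$-valued. For $F^*$ we have $\mu=0$ and $t=1$, which gives the first claim.

Suppose that $|\mu|\le1/2$. The function $\Theta$ is even and convex with $\Theta(1)=r$, so $r-\Theta(\mu)\ge(1-|\mu|)\psi_0$. Moreover $|\mu\pm t|=|\mathbb E[F(1\pm F^*)]|\le1$. Hence $|t|\le1-|\mu|$, and so $t^r\le(1-|\mu|)|t|$. Together with $\tau\le2\tau(1-|\mu|)$, these inequalities give the second claim.

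If $|\mu|>1/2$, pairwise independence gives
$$\mathbb E\Big|\sum_iF(\ell_i)\Big|\le\sqrt{r^2\mu^2+r(1-\mu^2)}\le r|\mu|+2(1-|\mu|).$$
Thus $\Psi(F)\ge(r-2)(1-|\mu|)\ge\psi_0(1-|\mu|)$. □

### 5.3 The Graph

THEOREM 5.3 (SPARSEST CUT AND BISECTION). *Assume* (S). *For every $\epsilon\in(0,1/2)$ there is $\alpha=\Omega(\epsilon/\log^{16}(1/\epsilon))$ such that no polynomial-time algorithm weakly recovers the $(1+\alpha,\epsilon)$-stable instances of sparsest cut, or those of minimum bisection. The implied constant depends only on $\theta$.*

PROOF. Take $\Delta=\lceil4C_1D/\theta_0\rceil$ and $m=\lceil\nu^{2D/\Delta}\rceil$. Then (1) is $2^{O(\nu^{\theta_0})}$, and $r=O(D^8)$. Since $\tau=32r^22^{-D/4}$, we can choose $D=O(\log(1/\epsilon))$ so that $3r\tau<\epsilon/2$. Set $\alpha=\epsilon/r^2$.

*Construction.* Let $L$ be the number of literals. List $n_1$ hyperedges with repetition, so that a uniform member of the list has the distribution above. This fits within (1): enumerate all random choices, and repeat each admissible tuple $\lambda$ so that every window and generic tuple receives $q^{rs}$ of them. Both $L$ and $n_1$ are even.

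The graph has $K=\nu n_1$ *copies* of each literal and one *center* for each listed hyperedge. A center has a unit edge to every copy of each of its $r$ literals, counted with multiplicity. Every copy has degree $rn_1/L$. The target places the copies according to $F^*$, and places each center with the majority of its edges. Let $\tilde h=(L/n_1)h$.

*Lower bound for every cut.* Given a cut, let $F(\ell)$ be the average side of the copies of $\ell$, and define $\mu$ and $t$ as in Lemma 5.2. A center has at least $\frac K2(r-|\sum_iF(\ell_i)|)$ cut edges, with equality when it follows the majority. So the cut has weight at least $Kn_1\Psi(F)/2$.

Let $S$ be the side with fewer copies, which contains $KL(1-|\mu|)/2$ of them. If centers make up at most a $\tau/r$ fraction of $S$, Lemma 5.2 gives
$$\tilde h(S)\ge\Big(1-\frac\tau r\Big)\frac{\Psi(F)}{1-|\mu|}\ge\psi_0-\beta|t|-3\tau .\tag{4}$$

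Otherwise $|S|<rn_1/\tau\le K/2$. Each center in $S$ then has at least $rK/2$ cut edges, so $h(S)\ge\tau K/2\ge rn_1$. Thus $\tilde h(S)\ge r$, and the final bound in (4) holds in this case too.

*Upper bound for the optimum.* The target has weight $Kn_1\Psi(F^*)/2$. Moving at most $n_1/2$ copies turns it into a bisection and adds at most $rn_1^2/(2L)$ to its weight. Both sides of this bisection have at least $KL/2$ vertices, so it has
$$\tilde h\le\Psi(F^*)+r/\nu\le\psi_0-\beta+2\tau\le r .$$

*Stability.* For either objective, a $(1+\alpha)$-approximation therefore has $\tilde h\le\psi_0-\beta+2\tau+\alpha r$. By (4), $\beta(1-|t|)\le5\tau+\alpha r$. The distance of any cut from the target is within $1/\nu$ of $(1-|t|)/2$. Since $\beta\ge1/r$, the distance of a $(1+\alpha)$-approximation is at most
$$\frac r2(5\tau+\alpha r)+\frac1\nu\le3r\tau+\frac\epsilon2<\epsilon .$$

*Hardness.* A cut within distance $1/2-\gamma$ of the target has $|t|\ge\gamma$. The function $f(v)=\frac12(F(v,1)-F(v,-1))$ satisfies $\langle f,x^*\rangle=t$. By Lemma 3.6, weak recovery would solve UNIQUEQUAD in time $2^{O(\nu^{\theta_0})}$, contrary to Fact 2.1. □

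## 6. ARBITRARY APPROXIMATION FACTORS

Exact balance and arbitrary demands each allow a tiny part of a graph to decide how the rest is cut. Combined with the padding idea of Balcan et al. [2013], this gives a lower bound for all constants. It is weaker in kind than the preceding ones, because a list of two cuts would suffice on these instances.

THEOREM 6.1 (ARBITRARY FACTORS). *Fix rational $c>1$ and $\epsilon>0$, and consider minimum bisection or sparsest cut with demands. Suppose a polynomial-time algorithm outputs one cut within distance $1/5$ of the target on every $(c,\epsilon)$-stable instance. Then, given any instance and any $a>0$, one can distinguish $\mathrm{OPT}\le a$ from $\mathrm{OPT}>3c^2a$ in polynomial time.*

PROOF. Let the given instance $G$ have $n$ vertices, and let $K$ be a sufficiently large constant multiple of $n$. A *block* is a new path whose edges are so heavy that any cut splitting it has objective value above $3c^2a$.

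For bisection, add blocks $P_1,P_2,P_3,P_4$ of sizes $K+n$, $K-n$, $K-n/2$ and $K+n/2$. Join $P_1$ to $P_2$ by an edge of weight $2ca$. Only two kinds of bisection split no block.

- The first separates $P_1\cup P_2$ from $P_3\cup P_4$ and bisects $G$. Its least cost is $\mathrm{OPT}(G)$.
- The second separates $P_1\cup P_3$ from everything else. Its cost is $2ca$.

For sparsest cut with demands, let $Z$ be the total demand of $G$. Add two blocks of size $K$. Join one vertex of each by an edge of weight $3caZ$, and give this pair demand $Z$. Again there are two kinds of cut that split no block.

- The first keeps the blocks together. Its least ratio is $\mathrm{OPT}(G)$.
- The second separates them. All such cuts have ratio at least $3ca/2$, and one has ratio $3ca$.

In both constructions, every $c$-approximation is of the first kind when $\mathrm{OPT}(G)\le a$, and of the second kind when $\mathrm{OPT}(G)>3c^2a$. Cuts of the same kind are within distance $O(n/K)$ of each other. So in both cases the instance is $(c,\epsilon)$-stable with respect to an optimal cut. Cuts of different kinds are at distance at least $1/2-O(n/K)>2/5$, so the output of the algorithm identifies the case. □

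According to OpenAI [2026b] and Bonnet [2026], both gap problems are NP-hard for every constant. Given those results, so are the two recovery problems.

## 7. CONCLUSIONS AND OPEN QUESTIONS

### 7.1 Discussion

For $k$-median with $\epsilon$ small compared with $c-1$, stability forces a geometric separation that an algorithm can observe directly. Under the assumptions of Section 2.3, a close link between value and accuracy does not by itself lead to an algorithm. In the system of Section 5.1, the value of an assignment is nearly determined by its error, and yet no polynomial-time algorithm beats a random guess.

### 7.2 Open Questions

The main remaining question is whether uniform sparsest cut admits error $O(\epsilon/(c-1))$. The graphs of Section 5 have constant conductance, so moving an $\epsilon$ fraction of their vertices can change the objective by a factor of only $1+O(\epsilon)$. They cannot reach the range where $\epsilon$ is much smaller than $c-1$. Theorem 5.3 also does not cover the denominator $|S||\bar S|$, since a factor of two matters at these values of $c$.

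For max-cut, does the recovery threshold equal the Goemans–Williamson ratio? Finally, can Theorem 3.4 be obtained with polynomial size, so that assumption (Q) could be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$?

## A. ADDITIONAL PROOFS

The following form of the low-degree test is standard. We derive it because Theorem 3.4 needs a list that does not depend on the plane table.

LEMMA A.1. *In the setting of Fact 2.3, with $C$ enlarged if necessary, there is a list of at most $8/\delta$ polynomials of degree at most $d$, depending only on $f$, with the following property. For every plane table, the probability that the table agrees with $f$ at a random point of a random plane, while no listed polynomial agrees with $f$ there, is less than $\delta$.*

PROOF. List the polynomials that agree with $f$ on at least a $\delta/4$ fraction of points. Two of them agree with each other on at most a $d/q$ fraction. If there were $j=\lceil8/\delta\rceil$ of them, inclusion–exclusion would give $1\ge2-j^2d/q$, which is false. So the list has the stated size.

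Let $U$ be the set of points where $f$ agrees with a listed polynomial. Obtain $f'$ by giving $f$ independent uniform values on $U$. By Hoeffding's inequality, a fixed polynomial agrees with $f'$ on more than $\delta q^M/4$ points of $U$ with probability at most $\exp(-\delta^2q^M/32)$. There are at most $q^{(d+1)^M}$ polynomials of degree at most $d$. By a union bound, we can fix $f'$ so that none of them does.

A plane table violating the lemma would agree with $f'$ with probability at least $\delta$. By Fact 2.3(a), some polynomial would then agree with $f'$ on at least a $\delta/2$ fraction of points. It would therefore agree with $f$ on at least $\delta q^M/4$ points outside $U$. Such a polynomial is on the list, so those points lie in $U$, a contradiction. □
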